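\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^\top}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Unimodal Lifting Orders for Knapsacks with Few Different Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Lifted cover inequalities are standard cutting planes for knapsack constraints, but separating them is NP-hard.
  Hojny and Roy proved that they can be separated in time~$\Oh(\sigma^2 n^{2\sigma})$ if the~$n$ items have only~$\sigma$ different weights.
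  Their proof rests on a characterization of lifting coefficients by maximal independent sets.

  We give a proof that starts from the definition of sequential lifting and needs no such characterization.
  Every lifted cover inequality arises from an ordering of the items in which the weights first rise and then fall.
  Up to symmetry, there are at most~$n^{\sigma-1}$ such orderings, so one can try them all.
  This also lowers the running time to~$\Oh(n^{\sigma+1})$.
  We close with a short proof of their extended formulation based on sorting networks.
\end{abstract}

\section{Introduction}

Many cutting planes for binary programs are derived from a single constraint~$a\T x \leq \beta$, $x \in \{0,1\}^n$, with \emph{weights}~$a \in \Z_+^n$ and a positive integer capacity~$\beta$.
Its solutions form the \emph{knapsack set}~$K^{a,\beta}$.
A set of items from~$[n] = \{1,\dots,n\}$ is \emph{feasible} if its total weight is at most~$\beta$, and a \emph{cover} otherwise.
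A cover is \emph{minimal} if all its proper subsets are feasible.
Starting from a minimal cover~$C$ and the valid inequality~$\sum_{i \in C} x_i \leq |C|-1$, sequential lifting visits the other items one at a time and gives each the largest coefficient that keeps the inequality valid.
The result is a \emph{lifted cover inequality} (LCI)
\begin{equation}
  \label{eq:lci}
  \sum_{i \in C} x_i + \sum_{i \notin C} \alpha_i x_i \leq |C|-1.
\end{equation}
Given~$\bar{x} \in \R^n$, the \emph{separation problem} is to find an LCI violated by~$\bar{x}$ or to report that there is none.

Hojny and Roy~\cite{HR} call a knapsack \emph{$\sigma$-sparse} if it has at most~$\sigma$ different weights.
They observe that small values of~$\sigma$ are frequent in benchmark instances, and their main theorem solves the separation problem in time~$\Oh(\sigma^2 n^{2\sigma})$.
Their proof quotes a theorem of Nemhauser and Vance~\cite{NV}, which describes an LCI by a minimal cover together with a maximal ``independent set'', a notion defined by one condition for each subset.
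Up to symmetry, they enumerate all minimal covers, and for each cover they fill a table that decides which sets are independent.

In this article, we replace the characterization, the nested enumeration, and the table of independent sets by one fact: it suffices to lift along orderings whose weights first rise and then fall.
Section~\ref{sec:separation} proves this by two exchange arguments and deduces the theorem, with the better bound~$\Oh(n^{\sigma+1})$.
The only result used there without proof is the rearrangement inequality.
Section~\ref{sec:polyhedral}, which is not needed for the main theorem, reproves the extended formulation of~\cite{HR}.

\paragraph{Related Literature}
Cover inequalities and their sequential lifting go back to Balas~\cite{Balas}, Padberg~\cite{Padberg}, and Wolsey~\cite{Wolsey}.
Separation is NP-hard for cover inequalities~\cite{KNT}, for LCIs~\cite{GNS}, and for several related families~\cite{DLZ}.
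The ingredients of our proof have classical origins.
Balas and Zemel~\cite{BZ} showed that, for a fixed cover, each lifting coefficient takes one of two consecutive values.
Lemma~\ref{lem:two} is this statement without the formula for the values, which we do not need.
The idea of lifting the items with the larger value first belongs to the same theory~\cite{BZ,NV}.
Passing to a lighter cover, as in Lemma~\ref{lem:light}, is the idea behind the strong covers of Balas~\cite{Balas}; see also Hartvigsen and Zemel~\cite{HZ}, who recognize LCIs without being given the cover.
The dynamic program for the coefficients is due to Zemel~\cite{Zemel}, and separating all symmetric copies of an LCI by sorting is taken from~\cite{HR}.
To our knowledge, the reduction to unimodal orderings and the bounds it yields are new.

\paragraph{Basic Definitions and Notation}
For~$v \in \R^n$ and~$T \subseteq [n]$, we write~$v(T) = \sum_{i \in T} v_i$.
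We keep the standing assumptions of~\cite{HR} that~$a([n]) > \beta$ and~$0 < a_i \leq \beta$ for all~$i$.
Hence every cover has at least two items.
Running times count arithmetic operations and comparisons.

\section{Separating Lifted Cover Inequalities of Sparse Knapsacks}
\label{sec:separation}

Our goal is the following statement.
It contains Theorem~1 of~\cite{HR}, because~$\sigma + 1 \leq 2\sigma$.

\begin{theorem}
  \label{thm:main}
  For a $\sigma$-sparse knapsack with~$n$ items, LCIs can be separated in time~$\Oh(n^{\sigma+1})$.
\end{theorem}

Section~\ref{sec:background} spells out the lifting procedure and proves the two exchange lemmas.
Section~\ref{sec:proof} combines them.

\subsection{Background on Sequential Lifting}
\label{sec:background}

A \emph{lifting order} is an ordering of~$[n]$ that begins with the items of a minimal cover~$C$.
The ordering determines~$C$ as its shortest infeasible initial segment.
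Let~$r = |C|-1$.
The order \emph{produces} the LCI~$\alpha\T x \leq r$ in which~$\alpha_i = 1$ for~$i \in C$ and, successively for the other items,
\begin{equation}
  \label{eq:lift}
  \alpha_i = r - \max\{\alpha(T) : \text{all items of~$T$ precede~$i$, and } a(T) \leq \beta - a_i\}.
\end{equation}

We call~$\alpha \in \Z_+^n$ a \emph{maximal lifting} of a minimal cover~$C$ with~$r+1$ items if~$\alpha$ equals~$1$ on~$C$ and
\begin{itemize}
\item[(V)] $\alpha(T) \leq r$ for every feasible set~$T$;
\item[(M)] every item lies in a feasible set~$T$ with~$\alpha(T) = r$.
\end{itemize}
Every lifting order produces a maximal lifting of its cover.
Indeed, (V) holds for subsets of~$C$, and each step~\eqref{eq:lift} extends it to one more item, with~$\alpha_i \geq 0$.
For~(M), take a maximizer in~\eqref{eq:lift} together with~$i$ if~$i \notin C$, and an $r$-element subset of~$C$ containing~$i$ if~$i \in C$.

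\begin{lemma}[cf.~\cite{BZ}]
  \label{lem:two}
  If~$\alpha$ and~$\alpha'$ are maximal liftings of the same minimal cover~$C$, then~$\alpha'_i \leq \alpha_i + 1$ for all~$i \in [n]$.
\end{lemma}
\begin{proof}
  We may assume~$i \notin C$ and, since~$\alpha'_i \leq r$, also~$\alpha_i < r$.
  Let~$T \ni i$ be feasible with~$\alpha(T) = r$.
  Then~$|T \cap C| \leq r - \alpha_i$, so there is a set~$R \subseteq C \setminus T$ with~$|R| = \alpha_i + 1$.
  Replacing~$i$ by~$R$ in~$T$ raises~$\alpha(T)$ to~$r+1$ and thus destroys feasibility.
  Hence~$a_i < a(R)$.
  Now take~$r$ items of~$C$ that include~$R$.
  They form a feasible set, which stays feasible when~$R$ is replaced by~$i$.
  Therefore~$r - |R| + \alpha'_i \leq r$.
\end{proof}

One inequality may come from several covers.
The second lemma selects a convenient one.

\begin{lemma}
  \label{lem:light}
  Among the minimal covers of which~$\alpha$ is a maximal lifting, let~$C$ have the least weight.
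  Then every item~$i \notin C$ with~$\alpha_i > 0$ is at least as heavy as every item~$k \in C$.
\end{lemma}
\begin{proof}
  Suppose that~$a_i < a_k$, and let~$C' = (C \setminus \{k\}) \cup \{i\}$.
  This is a cover, as~$\alpha(C') = r + \alpha_i > r$.
  It is minimal, as each of its proper subsets weighs at most as much as the corresponding proper subset of~$C$.
  Deleting an item other than~$i$ from~$C'$ thus gives~$r - 1 + \alpha_i \leq r$, that is, $\alpha_i = 1$.
  So~$\alpha$ is a maximal lifting of the lighter cover~$C'$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

An ordering of~$[n]$ is \emph{unimodal} if its sequence of weights consists of a non-decreasing part followed by a non-increasing part, either of which may be empty.
The next statement holds for all knapsacks, sparse or not.

\begin{proposition}
  \label{prop:unimodal}
  Every maximal lifting~$\alpha$ of a minimal cover, and hence every LCI, is produced by a unimodal lifting order.
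\end{proposition}
\begin{proof}
  Choose~$C$ as in Lemma~\ref{lem:light}.
  Let~$\ell_i$ be the smallest coefficient of item~$i$ in any maximal lifting of~$C$, and let~$S = \{i : \alpha_i > \ell_i\}$.
  The items of~$S$ lie outside~$C$ and have~$\alpha_i > 0$.
  List first~$C$ and then~$S$, each by non-decreasing weight, and finally the remaining items by non-increasing weight.
  This lifting order is unimodal by Lemma~\ref{lem:light}.
  Let~$\alpha'$ be the maximal lifting of~$C$ that it produces.

  Suppose that~$\alpha'$ and~$\alpha$ agree on all items preceding some~$i \in S$.
  Since~$\alpha$ satisfies~(V), rule~\eqref{eq:lift} gives~$\alpha'_i \geq \alpha_i$, while Lemma~\ref{lem:two} gives~$\alpha'_i \leq \ell_i + 1 \leq \alpha_i$.
  By induction, the two vectors agree on~$S$.
  For~$i \notin S$, we have~$\alpha'_i \geq \ell_i = \alpha_i$.
  Thus~$\alpha' \geq \alpha$.
  A strict inequality in some entry, together with~(M) for~$\alpha$, would contradict~(V) for~$\alpha'$.
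  Hence~$\alpha' = \alpha$.
\end{proof}

We may assume that exactly~$\sigma$ weights occur.
Let~$W_1,\dots,W_\sigma$ be the classes of items of equal weight, with~$W_\sigma$ the heaviest.
Permuting the items within these classes turns a lifting order into a lifting order, and it permutes the coefficients of the LCI accordingly.
We call LCIs that are related in this way \emph{equivalent}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The weight sequence of a unimodal ordering is determined by how many items of each of~$W_1,\dots,W_{\sigma-1}$ come before~$W_\sigma$.
  So there are
  \[
    \prod_{j=1}^{\sigma-1} \bigl(|W_j|+1\bigr) \leq n^{\sigma-1}
  \]
  such sequences.
  For each of them, take one ordering with that sequence and do the following.
  \begin{enumerate}
  \item If it is a lifting order, compute its LCI. Otherwise, skip it.
  \item Within each class~$W_j$, rearrange the coefficients so that they are ordered like the entries of~$\bar{x}$.
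    If~$\bar{x}$ violates the resulting inequality, return it.
  \end{enumerate}
  Lifting orders with the same weight sequence produce equivalent LCIs.
  By Proposition~\ref{prop:unimodal}, Step~1 therefore meets every equivalence class.
  By the rearrangement inequality, Step~2 finds a member of that class with the largest left-hand side at~$\bar{x}$.
  So the algorithm returns a violated LCI if and only if one exists.

  It remains to handle one ordering in time~$\Oh(n^2)$.
  Finding~$C$, testing its minimality, and sorting clearly fit this bound.
  For the coefficients, we use the dynamic program of~\cite{Zemel}.
  Go through the items in order and store, for~$v = 0,\dots,r$, the least weight~$D(v)$ of a set~$T$ of items seen so far with~$\alpha(T) = v$.
  Initially, $D(0) = 0$ and all other entries are~$\infty$.
  By~(V), rule~\eqref{eq:lift} for~$i \notin C$ reads~$\alpha_i = r - \max\{v : D(v) \leq \beta - a_i\}$.
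  After each item~$i$, replace~$D(v)$ by~$\min\{D(v), D(v-\alpha_i) + a_i\}$ for~$v = r, r-1, \dots, \alpha_i$.
  This takes time~$\Oh(n)$ per item.
\end{proof}

\begin{remark}
  The theorem is unchanged if LCIs are instead defined as the inequalities~\eqref{eq:lci} with a minimal cover~$C$ and coefficients in~$\Z_+$ that define facets of the convex hull of~$K^{a,\beta}$.
  Sequential lifting of a minimal cover always yields such a facet~\cite{Padberg}.
  Conversely, such a facet satisfies~(M), as otherwise a coefficient could be raised.
  By Proposition~\ref{prop:unimodal}, it is then produced by a lifting order.
\end{remark}

The proof shows that there are at most~$n^{\sigma-1}$ equivalence classes of LCIs.
For fixed~$\sigma$, this count is tight up to a constant factor.

\begin{example}
  \label{ex:tight}
  Take~$m \geq 2$ items of each weight~$1,\dots,\sigma$, so that~$n = \sigma m$, and let~$\beta = n-1$.
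  For each~$j < \sigma$, select~$c_j$ items of weight~$j$, where~$c_j \in [0, m/\sigma]$ is a multiple of~$\sigma$.
  Adding between~$1$ and~$m$ items of weight~$\sigma$ gives a set~$C$ of weight exactly~$n$, which is a minimal cover.
  It becomes feasible if an item of weight~$\sigma$ is replaced by a lighter item~$i \notin C$.
  In any LCI of~$C$, all such items~$i$ thus have coefficient~$0$, and so~$\alpha(W_j) = c_j$ for~$j < \sigma$.
  This gives at least~$(n/\sigma^3)^{\sigma-1}$ pairwise inequivalent LCIs.
\end{example}

\section{A Polyhedral Model for the Separation Algorithm}
\label{sec:polyhedral}

Hojny and Roy also express the sorting step by linear constraints, using the relaxed sorting networks of Goemans~\cite{Goemans}.
They prove correctness by constructing a solution of the dual linear program.
The dual can be avoided by sending the coefficient vector through the network, an idea that Goemans uses for 0/1 vectors.

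A \emph{comparator}~$(i,j)$ with~$i<j$ acts on a vector by putting the smaller of the entries~$i$ and~$j$ in position~$i$ and the larger in position~$j$.
Fix comparators~$(i_1,j_1),\dots,(i_K,j_K)$, each within one weight class, whose successive application sorts every vector non-decreasingly within each class.
For~$\bar{x} \in [0,1]^n$, let~$P(\bar{x})$ consist of all sequences~$x^0,\dots,x^K \in [0,1]^n$ with~$x^0 = \bar{x}$ such that, for each~$k \in [K]$ and~$(i,j) = (i_k,j_k)$,
\begin{equation}
  \label{eq:network}
  x^k_i + x^k_j = x^{k-1}_i + x^{k-1}_j, \qquad
  x^k_j \geq \max\{x^{k-1}_i, x^{k-1}_j\}, \qquad
  x^k_l = x^{k-1}_l \quad (l \neq i,j).
\end{equation}
The further constraints~$x^k_i \leq \min\{x^{k-1}_i, x^{k-1}_j\}$ listed in~\cite{HR} follow from these.

\begin{theorem}[\cite{HR}]
  \label{thm:network}
  Let~$\nu\T x \leq r$ be an LCI whose coefficients are non-decreasing within each weight class.
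  A point~$\bar{x} \in [0,1]^n$ satisfies all LCIs equivalent to it if and only if some point of~$P(\bar{x})$ satisfies~$\nu\T x^K \leq r$.
\end{theorem}
\begin{proof}
  Applying the comparators to~$\bar{x}$ gives a point of~$P(\bar{x})$ in which~$x^K$ is a permutation of~$\bar{x}$ within the classes.
  Then~$\nu\T x^K$ is the left-hand side at~$\bar{x}$ of an equivalent LCI, which proves necessity.

  Conversely, take a point of~$P(\bar{x})$ with~$\nu\T x^K \leq r$ and an equivalent LCI with coefficient vector~$\alpha^0$.
  Applying the comparators to~$\alpha^0$ gives vectors~$\alpha^1,\dots,\alpha^K = \nu$.
  Let~$p \leq q$ be the two entries compared in step~$k$, and let~$l \in \{i_k,j_k\}$ be the position of~$q$ before that step.
  By~\eqref{eq:network},
  \[
    (\alpha^k)\T x^k - (\alpha^{k-1})\T x^{k-1} = (q-p)\bigl(x^k_{j_k} - x^{k-1}_l\bigr) \geq 0.
  \]
  Summing over~$k$ yields~$(\alpha^0)\T \bar{x} \leq \nu\T x^K \leq r$.
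\end{proof}

The point used for necessity does not depend on~$\nu$.
One copy of~\eqref{eq:network} and at most~$n^{\sigma-1}$ inequalities on~$x^K$ therefore express all LCIs of the knapsack.

\paragraph{Conclusions}
Exact separation of LCIs for sparse knapsacks amounts to running the usual lifting routine on one ordering per unimodal weight sequence and sorting the result.
The algorithm stores only~$\Oh(n)$ numbers at a time.
By Example~\ref{ex:tight}, for fixed~$\sigma$, any method that visits all equivalence classes needs~$\Omega(n^{\sigma-1})$ steps in the worst case.
We do not know whether a running time of the form~$f(\sigma)\, n^{\Oh(1)}$ can be reached by other means.

\end{document}
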